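# As Good as the Teacher: The Minimax Query Cost of Distilling a Noisy Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled data filter is considered a success when it agrees with its teacher as often as the teacher agrees with itself. Active learning theory studies a harder goal, competing with the best classifier, which costs order $\varepsilon^{-2}$ labels at tolerance $\varepsilon$. We determine the cost of the first goal, up to logarithmic factors, for every VC class and with no bound on the noise. If the class contains the teacher's majority vote, the cost is $\varepsilon^{-1}$ when the star number is finite and $\varepsilon^{-3/2}$ otherwise. These savings require repeated calls on the same example: with one call per example, order $\varepsilon^{-2}$ calls remain necessary. If the class contains every level set of the teacher's response probability, noise does not change the rate. The cost is then $\mathrm{polylog}(1/\varepsilon)$ or $\varepsilon^{-1}$, as for a deterministic teacher. For such teachers and finite star number, matching the teacher's balanced accuracy depends only polylogarithmically on the class imbalance.

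## 1 Introduction

Large language models can filter web text well, but they are too expensive to run on a whole corpus. The SIEVE system of Zhang et al. (2024) calls GPT-4o on a small, actively chosen set of snippets and trains a cheap student on the answers. GPT-4o is itself noisy. Two calls on the same snippet agree at a balanced accuracy of 88% to 97%, and SIEVE's main empirical claim is that the student reaches or nearly reaches this level.

Existing theory does not say what this level costs. Zhang et al. compare the student with the best threshold classifier, and the wider literature compares it with the best hypothesis in a class. Getting within $\varepsilon$ of an optimal error $\beta$ requires order $d\beta^2/\varepsilon^2$ labels, where $d$ is the VC dimension (Kääriäinen, 2006; Beygelzimer et al., 2009). Hanneke and Yang (2015) and Hanneke (2025) attain this leading term. The hard examples are those on which the teacher is almost a fair coin. On those examples, however, the teacher also barely agrees with itself. The student does not need to learn them, provided it can tell where it is safe to guess.

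In this paper, we determine how many calls it takes to match the teacher. Table 1 gives the rates. The star number, defined in Section 2, is finite for thresholds on a score and infinite for linear classifiers in two or more dimensions.

| Goal and assumption | Finite star number | Infinite star number |
|---|---|---|
| Best classifier (known) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Match teacher, majority vote in class, one call per snippet | at least $\varepsilon^{-2}$ | at least $\varepsilon^{-2}$ |
| Match teacher, majority vote in class | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ |
| Match teacher, all level sets in class | $\mathrm{polylog}(1/\varepsilon)$ | $\varepsilon^{-1}$ |

*Table 1: Minimax number of teacher calls for a fixed class, up to logarithmic factors.*

Our main result also covers a stronger benchmark, the majority of $r$ teacher calls. Suppose the teacher disagrees with itself at rate $\nu$. For linear classifiers the minimax cost is
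$$\widetilde\Theta\Big(\frac d\varepsilon+d\,r^{1/4}\Big(\frac\nu\varepsilon\Big)^{3/2}\Big),\qquad 1\le r\lesssim(\nu/\varepsilon)^2 .$$
The classical rate $d\nu^2/\varepsilon^2$ is the endpoint of this family.

## 2 A Framework for Matching a Noisy Teacher

**Corpus and teacher.** A corpus is a finite set of snippets with a known probability distribution $P$. None of our bounds depends on its size. Each call on a snippet $x$ returns an independent label $Y\in\{-1,+1\}$ with unknown mean $m(x)$, the *margin*. The learner chooses its calls adaptively and may repeat them.

**Student and benchmark.** A student is a function $g$ from snippets to $[-1,1]$. It answers $+1$ with probability $(1+g)/2$, so $g=0$ is a fair guess. Its error against a fresh teacher call is $\mathrm{err}(g)=(1-\mathbb E[gm])/2$.

For odd $r$, let $M_r(t)$ be the mean of the majority of $r$ independent signs of mean $t$. The majority of $r$ teacher calls has error $e_r=\mathrm{err}(M_r\circ m)$. In particular, $e_1=(1-\mathbb E m^2)/2$ is the teacher's self-disagreement. We have
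$$\mathrm{err}(g)-e_r=\tfrac12\,\mathbb E\big[m\,(M_r(m)-g)\big].\tag{1}$$

**Hypothesis class.** The class $\mathcal H$ consists of $\pm1$-valued functions of a snippet's embedding. Several snippets may share an embedding. Let $d<\infty$ be the VC dimension of $\mathcal H$.

A *star* is a set of embeddings $x_1,\dots,x_n$ with hypotheses $h_0,\dots,h_n$ such that, on this set, $h_i$ differs from $h_0$ exactly at $x_i$. The *star number* $s$ is the supremum of the sizes of stars (Hanneke and Yang, 2015). Always $s\ge d$, and we assume $s\ge2$. For $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set on which the members of $V$ are not unanimous.

**Definition 2.1 (Teachers).** A teacher is *majority-realizable* if some $h^\star\in\mathcal H$ satisfies $h^\star m\ge0$ everywhere. A function $f$ from snippets to $[-1,1]$ is *monotone* if, for each $t\in(-1,1)$, some $h_t\in\mathcal H$ equals $+1$ exactly on $\{f>t\}$. A teacher is monotone if $m$ is.

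The first condition is the benign noise model of Hanneke and Yang (2015). The second implies the first. For thresholds or halfspaces, it holds whenever $m$ is a nondecreasing function of the score or of a linear score, respectively.

**Definition 2.2 (Matching Cost).** $Q_r(\varepsilon,\nu)$ is the infimum of all $Q$ for which some learner has the following guarantee. For every corpus and every majority-realizable teacher with $e_1\le\nu$, it makes at most $Q$ calls in expectation and returns $g$ with $\mathbb E\,\mathrm{err}(g)\le e_r+\varepsilon$.

Throughout, $\varepsilon\le1/2$, the letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log(2dr/\varepsilon)$.

## 3 Active Learning Algorithm

Write $L=\sqrt r$. By (1), guessing on a snippet costs at most $Lm^2/2$ relative to the benchmark, while a confident mistake costs up to $|m|$. Our algorithm guesses on a region where $m^2$ is small on average, chosen so that few confident mistakes remain elsewhere.

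Let $\Lambda=C_0\ln(2dr/\varepsilon)$ for a large constant $C_0$, and let $C_1$ be the constant in Lemma A.2. We use two subroutines.

**Test$(x,\gamma)$** averages $\lceil8\Lambda/\gamma^2\rceil$ calls on $x$. It returns the sign of the average if its absolute value is at least $\gamma/2$, and $\perp$ otherwise. To *update* a set $V$ with an outcome $z\ne\perp$ is to delete every $h$ with $h(x)\neq z$. The outcome $\perp$ changes nothing.

**Peel$(V,\mu,w)$** picks any $h_0\in V$ and starts with $D=\emptyset$. While some $h\in V$ has $\mu(\{h\ne h_0\}\setminus D)>w$, it adds $\{h\neq h_0\}$ to $D$. It returns $(h_0,D)$. This greedy step is adapted from Goldwasser et al. (2020) and Hanneke (2025).

**Algorithm 1: Teacher Matching with Repeated Calls**

1. **Locate the noisy region.**
   - Set $V=\mathcal H$ and stream $n_0=\lceil16C_1d\Lambda/\varepsilon\rceil$ independent snippets from $P$. Whenever $x\in\mathrm{DIS}(V)$, update $V$ with Test$(x,1/2)$.
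   - Let $(h_0,D)=\mathrm{Peel}(V,P,\varepsilon/4)$, and set $g=h_0$ outside $D$.
   - If $P(D)\le\varepsilon$, set $g=0$ on $D$ and stop.
2. **Set the budget.** Let $\alpha=\varepsilon/P(D)$ and $u=\alpha^{3/2}/(8\sqrt L)$.
   - Let $J_1$ be the least $J\ge1$ with $5C_1d\Lambda J4^{-J}\le u$.
   - Let $J_2$ be the least $J\geq 1$ with $9sJ4^{-J}\le\alpha/L$, or $\infty$ if $s=\infty$.
   - If $J_1\le J_2$, set $(J,w)=(J_1,\sqrt{L\alpha}/2)$. Otherwise set $(J,w)=(J_2,0)$.
3. **Test at every scale.** Set $V'=\mathcal H$. For $j=1,\dots,J$, draw $4^{J-j}$ snippets from $P_D=P(\cdot\mid D)$ and update $V'$ with Test$(x,2^{-j})$ on each.
4. **Guess where necessary.** Let $(h_1,D')=\mathrm{Peel}(V',P_D,w)$. Set $g=0$ on $D\cap D'$ and $g=h_1$ on $D\setminus D'$.

If $V$ or $V'$ becomes empty, the algorithm returns $g=0$. It does not need to know $\nu$.

## 4 Theoretical Analysis

We first bound the cost of Algorithm 1 and show that it is optimal. We then turn to monotone teachers and to balanced accuracy.

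### 4.1 Majority-Realizable Teachers

**Theorem 4.1 (Upper Bound).** For $0<\varepsilon\le\nu\le1/2$ and odd $r$, Algorithm 1 gives
$$Q_r(\varepsilon,\nu)=\widetilde O\Big(\min\Big\{s,\frac d\varepsilon\Big\}+\min\Big\{s\sqrt r\,\frac\nu\varepsilon,\ d\,r^{1/4}\Big(\frac\nu\varepsilon\Big)^{3/2}\Big\}\Big).$$

*Proof sketch.* Step 1 reduces the problem to a region of mass $O(\nu)$. After $\widetilde O(d/u)$ calls there, every surviving hypothesis has $\mathbb E_D[m^2\mathbf 1\{h\ne h^\star\}]\le u$. Peeling removes at most $1/w$ sets, so guessing on them costs $O(Lu/w)$. The remaining mistakes have mass at most $w$, so they cost $O(\sqrt{uw})$ by Cauchy–Schwarz. Balancing the two gives the exponent $3/2$. The full proof is in Appendix B.

Step 1 also balances the classes. The proof shows that, with high probability, each label has probability at least $1/8$ on $D$, however rare it is in the corpus.

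**Definition 4.2 (Product Star).** A $(b,N)$-*star* is a $b\times N$ array of distinct embeddings with a hypothesis $h_0\in\mathcal H$ and the following property. For every set $S$ with at most one entry in each row, some $h_S\in\mathcal H$ differs from $h_0$ on the array exactly at $S$.

**Theorem 4.3 (Lower Bound).** Suppose $\mathcal H$ has a $(b,N)$-star with $bN\ge2$, and let $\nu\le1/2$ and $\sqrt r\,\varepsilon\le c\nu$. Then:

(a) The matching cost satisfies
$$Q_r(\varepsilon,\nu)\ge c\,b\Big(\min\Big\{N,\frac1\varepsilon\Big\}+\min\Big\{N\sqrt r\,\frac\nu\varepsilon,\ r^{1/4}\Big(\frac\nu\varepsilon\Big)^{3/2}\Big\}\Big).$$

(b) A learner that makes at most $r$ calls on each snippet needs at least $c\,b\,(\nu/\varepsilon)^2$ calls.

*Proof sketch.* Take $b=r=1$, constant $\nu$, and $N\approx\varepsilon^{-1/2}$ cells of snippets. In an ordinary cell the teacher is a fair coin, except on a hidden fraction of order $\varepsilon$ where it clearly favors $-1$. This rules out guessing everywhere. One special cell may have a uniform positive margin of order $\sqrt\varepsilon$, which rules out answering $-1$ everywhere. Distinguishing either kind of cell from fair coins takes order $1/\varepsilon$ calls, and there are $N$ cells to examine. The full proof is in Appendix C.

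The two theorems match in three senses.

- **Every class.** There is a $(1,N)$-star for each finite $N\le s$. This gives the third row of Table 1, and part (b) gives the second.
- **Every $d$ and $s$.** The class consisting of a single $(d,\lfloor s/d\rfloor)$-star has VC dimension $d$ and star number at most $s$. So Theorem 4.1 is optimal in all five parameters, up to logarithms.
- **Linear classifiers.** Halfspaces in $\mathbb R^k$, $k\geq2$, have a $(\lfloor k/2\rfloor,N)$-star for every $N$. Place the rows on the unit circles of mutually orthogonal planes, and take $h_S(x)=\mathrm{sign}(\sum_{v\in S}\langle v,x\rangle-t)$ with $t$ slightly below 1. This gives the formula in the introduction.

A shattered set is a $(d,1)$-star, and $e_r$ is never below the optimal error. Taking $r\asymp(\nu/\varepsilon)^2$ therefore shows that competing with the best classifier costs $\Omega(d\nu^2/\varepsilon^2)$ even with repeated calls.

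### 4.2 Monotone Teachers

The lower bound uses confident answers hidden among coin flips, in a pattern that $\mathcal H$ cannot express. If $\mathcal H$ can rank snippets by the teacher's margin, the rates fall to the noiseless ones.

**Theorem 4.4 (Noiseless Rates under Arbitrary Noise).**

(a) For every teacher, $O(d\log^2(1/\varepsilon)/\varepsilon)$ calls on independent random snippets suffice for
$$\mathbb E\,\mathrm{err}(g)\le e_1+\tfrac12\inf_{f\text{ monotone}}\mathbb E(m-f)^2+\varepsilon .$$

(b) If $s<\infty$ and the teacher is monotone, then $(Cs)^{3d}\log^6(s/\varepsilon)$ expected calls suffice for $\mathbb E\,\mathrm{err}(g)\le e_1+\varepsilon$.

(c) If $s=\infty$, then $\Omega(1/\varepsilon)$ calls are necessary for monotone teachers as $\varepsilon\to0$.

*Proof sketch.* For (a), we run regression over functions with logarithmically many values. Answering more confidently than the fitted margin pays for the rounding. For (b), a noisy search finds the sign of $m$ wherever $|m|$ is not small. On the rest, we average local majority votes over a short list of sets. Each vote has nonnegative expected correlation with the teacher, and one of them has enough to meet the benchmark. The full proof is in Appendix D.

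### 4.3 Balanced Accuracy

Let $\eta=(1+m)/2$, let $q=(1+g)/2$, and let $p=\mathbb E\eta\le1/2$ be the minority rate. Balanced accuracy, the metric used for SIEVE, is the average of the true positive and true negative rates:
$$\mathrm{BA}(q)=\frac12+\frac{\mathbb E[q(\eta-p)]}{2p(1-p)}.$$
The teacher's own score is $\mathrm{BA}(\eta)$.

**Theorem 4.5 (Cost of Imbalance).** Let $\varepsilon\le1/200$.

(a) If the teacher is monotone and $p\ge p_0$ for a known $p_0>0$, then $O\big(\frac s\varepsilon\log^2\frac{s}{\varepsilon p_0}\big)$ expected calls suffice for $\mathbb E\,\mathrm{BA}(q)\ge\mathrm{BA}(\eta)-\varepsilon$.

(b) For thresholds and monotone teachers with minority rate of order $p\le1/4$, getting within $\varepsilon$ of the best threshold's balanced accuracy requires $\Omega(1/(p\varepsilon^2))$ calls.

The proof is in Appendix E. Thresholds on a fixed score have $s=2$. So when the score ranks snippets correctly, imbalance costs a factor $1/p$ for finding the best threshold, but only $\log^2(1/p)$ for matching the teacher.

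## 5 Related Work

**Active Learning.** The closest result is the benign noise bound of Hanneke and Yang (2015): about $d\beta^2/\varepsilon^2+\min\{s,d/\varepsilon\}$ labels suffice to approach the Bayes error $\beta$. They, like Kääriäinen (2006), denoise labels by repeated queries before applying a noiseless learner. Hanneke (2025) obtains the leading term without realizability by isolating a region of high noise. Our Step 1 combines that idea with the query rule of Cohn et al. (1994). Zhang et al. (2022, 2024) analyze the class balance of queries near a threshold. To our knowledge, the minimax cost of reaching a teacher's self-agreement has not been studied before.

**Relaxed Benchmarks.** The quantity $e_1$ is the limiting error of the nearest neighbor rule (Cover and Hart, 1967). Fast rates and exponential savings are known when the learner may abstain at a cost below $1/2$ (Bousquet and Zhivotovskiy, 2021; Puchkin and Zhivotovskiy, 2021; Zhu and Nowak, 2022). Our student pays the full cost of a guess. With a correctly specified regression class of bounded complexity, the method of Zhu and Nowak, run at margin $\sqrt\varepsilon$, would match the teacher with about $1/\varepsilon$ labels. Theorem 4.1 needs no model of the margin, and Theorem 4.4(b) improves the dependence on $\varepsilon$ exponentially. Theorem 4.4(a) uses the gap between a surrogate loss and the zero-one loss, an idea from van der Hoeven (2020).

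**Repeated Labeling.** Sheng et al. (2008) study when relabeling helps in practice. Dorner and Hardt (2024) show that single labels are best for comparing two classifiers in their model. Our hidden snippets are related to the adaptive detection of rare biased coins (Jamieson et al., 2016).

## 6 Conclusion, Limitations and Future Work

Matching a noisy teacher is cheaper than competing with the best classifier, by a polynomial or an exponential factor. The size of the saving is determined by the star number and by whether the class captures the teacher's confidence or only its majority vote.

The results have several limitations. They are worst-case bounds: when $e_1$ exceeds the optimal error by a large gap, classical bounds with that gap in place of $\varepsilon$ may be smaller. They count teacher calls, and we do not claim that the algorithms run in polynomial time. Theorem 4.4(b) relies on averaging over training runs, since a constant margin $\pm2\sqrt\varepsilon$ shows that a high-probability guarantee needs $\Omega(1/\varepsilon)$ calls. For an individual class, Theorems 4.1 and 4.3 can differ by a factor of $d$. Closing that gap and treating more than two labels remain open.

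## References

- Beygelzimer, A., Dasgupta, S., and Langford, J. Importance weighted active learning. *ICML*, 2009.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Bousquet, O. and Zhivotovskiy, N. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Cohn, D., Atlas, L., and Ladner, R. Improving generalization with active learning. *Machine Learning*, 1994.
- Cover, T. and Hart, P. Nearest neighbor pattern classification. *IEEE Trans. Information Theory*, 1967.
- Dorner, F. and Hardt, M. Don't label twice: Quantity beats quality when comparing binary classifiers on a budget. *ICML*, 2024.
- Goldwasser, S., Kalai, A., Kalai, Y., and Montasser, O. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
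- Hanneke, S. Refined error bounds for several learning algorithms. *JMLR*, 2016.
- Hanneke, S. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.
- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- Jamieson, K., Haas, D., and Recht, B. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.
- Kääriäinen, M. Active learning in the non-realizable case. *ALT*, 2006.
- Puchkin, N. and Zhivotovskiy, N. Exponential savings in agnostic active learning through abstention. *COLT*, 2021.
- Sheng, V., Provost, F., and Ipeirotis, P. Get another label? *KDD*, 2008.
- van der Hoeven, D. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.
- Zhang, J., Katz-Samuels, J., and Nowak, R. GALAXY: Graph-based active learning at the extreme. *ICML*, 2022.
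- Zhang, J., Luo, Z., Liu, J., Shroff, N., and Nowak, R. GPT-4o as the gold standard: A scalable and general purpose approach to filter language model pretraining data. arXiv:2410.02755, 2024.
- Zhu, Y. and Nowak, R. Efficient active learning with abstention. *NeurIPS*, 2022.

## A Preliminaries

**Lemma A.1.** For odd $r$, we have $0\le tM_r(t)\le\sqrt r\,t^2$ on $[-1,1]$. If $|t|\le1/(2\sqrt r)$, then also $tM_r(t)\ge\sqrt r\,t^2/2$.

*Proof.* The function $M_r$ is odd. Differentiating the binomial tail gives
$$M_r'(t)=a_r(1-t^2)^{(r-1)/2},\qquad a_r=r\,2^{1-r}\binom{r-1}{(r-1)/2}.$$
The standard bounds on the central binomial coefficient give $\sqrt{r/2}\le a_r\le\sqrt r$. If $|t|\le1/(2\sqrt r)$, Bernoulli's inequality gives $(1-t^2)^{(r-1)/2}\ge7/8$. Integrating proves both claims. ∎

The next lemma is standard (Blumer et al., 1989; Hanneke, 2016).

**Lemma A.2.** Fix $h^\star\in\mathcal H$. Let $(x,z),(x_1,z_1),\dots,(x_n,z_n)$ be i.i.d. with $z\in\{h^\star(x),\perp\}$. Let $V_n$ be the set of hypotheses that agree with every $z_i\neq\perp$.

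(a) There is an absolute $C_1\ge1$ such that, if $\Lambda\ge\max\{1,\ln n\}$, then with probability at least $1-e^{-\Lambda}$ every $h\in V_n$ satisfies
$$\Pr\nolimits_{x,z}\big(h(x)\ne h^\star(x),\,z\ne\perp\big)\le C_1d\Lambda/(2n).$$

(b) Over all $n+1$ pairs, $\Pr(x\in\mathrm{DIS}(V_n),\,z\neq\perp)\le s/(n+1)$.

*Proof.* Part (a) is the $\varepsilon$-net theorem for the sets $\{(x,z):h(x)\ne h^\star(x),\,z\neq\perp\}$, which have VC dimension at most $d$.

For (b), call one of the $n+1$ pairs *essential* if its outcome is not $\perp$ and some hypothesis contradicts that outcome and no other. The essential pairs form a star centered at $h^\star$, so there are at most $s$ of them. The event in (b) makes $(x,z)$ essential, and the pairs are exchangeable. ∎

We also use Haussler's (1995) bound. Under any probability measure, a family of sets of VC dimension at most $d$ has a $\delta$-cover by at most $(C/\delta)^d$ of its own members.

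## B Proof of Theorem 4.1

**An ideal run.** Attach a test outcome to every drawn snippet, whether or not the test is performed. By Hoeffding's inequality, the average in Test$(x,\gamma)$ differs from $m(x)$ by less than $\gamma/2$, except with probability $2e^{-\Lambda}$. When it does, the outcome is $h^\star(x)$ or $\perp$, and it is $h^\star(x)$ if $|m(x)|\ge\gamma$.

The *ideal run* replaces every outcome $-h^\star(x)$ by $\perp$, so it never deletes $h^\star$. A snippet with $|m|\ge\gamma$ has an outcome other than $\perp$ with probability at least $1/2$. After $n$ snippets from a distribution $\mu$ are tested at scale $\gamma$, Lemma A.2 therefore gives
$$\mu(h\ne h^\star,\,|m|\ge\gamma)\le C_1d\Lambda/n\quad\text{for all }h\in V_n,\tag{2}$$
$$\mathbb E\,\mu\big(\mathrm{DIS}(V_n)\cap\{|m|\ge\gamma\}\big)\le2s/n,\tag{3}$$
where (2) fails with probability at most $e^{-\Lambda}$. This applies to Step 1 as well, because an ideal outcome outside $\mathrm{DIS}(V)$ deletes nothing.

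Let $\mathcal E$ be the event that the real and ideal runs coincide and that (2) holds in Step 1 and at each scale of Step 3. Since $\alpha\ge\varepsilon$ and $J\le J_1$, the numbers of draws and calls never exceed $(dr\Lambda/\varepsilon)^C$. For large $C_0$, the complement of $\mathcal E$ thus adds at most $\varepsilon/4$ to the expected error and at most 1 to the expected number of calls. The deterministic bounds below hold on $\mathcal E$, and expectations refer to the ideal run.

**Step 1.** Call $x$ *noisy* if $|m(x)|<1/2$ and *clear* otherwise. Since $e_1\ge\frac38P(\text{noisy})$, we have $P(\text{noisy})\le3\nu$.

By (2), each $h\in V$ differs from $h^\star$ on clear mass at most $\varepsilon/16$. It therefore differs from $h_0$ on clear mass at most $\varepsilon/8$. Each peeling step adds new mass greater than $\varepsilon/4$, so at least half of that new mass is noisy. Hence at least half of $D$ is noisy, and
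$$P(D)\le6\nu,\qquad\alpha\ge\varepsilon/(6\nu).$$

Wherever $g=h^\star$, the integrand in (1) equals $|m|(M_r(|m|)-1)\le0$. Everywhere it is at most $2|m|$. Since $h^\star\in V$, the stopping rule gives $P(\{h_0\ne h^\star\}\setminus D)\le\varepsilon/4$. So the complement of $D$ contributes at most $\varepsilon/4$ to (1).

If the algorithm stops in Step 1, then $D$ contributes at most $P(D)/2\le\varepsilon/2$. Otherwise it contributes $P(D)Z/2$, where $Z=\mathbb E_D[m(M_r(m)-g)]$. It remains to bound $Z$ by $\alpha$, either surely or in expectation given Step 1.

**Steps 3 and 4.** Let $B=\{h_1\ne h^\star\}\setminus D'$. The stopping rule gives $P_D(B)\le w$. By Lemma A.1,
$$Z\le L\,\mathbb E_D[m^2\mathbf 1_{D'}]+2\,\mathbb E_D[|m|\mathbf 1_B].\tag{4}$$
We also have the pointwise bound
$$m^2\le4^{-J}+\sum_{j=1}^J4^{1-j}\,\mathbf 1\{|m|\ge2^{-j}\}.\tag{5}$$

Suppose first that $w>0$. Apply (2) at scale $j$ with $n=4^{J-j}$ and sum using (5). For every $h\in V'$,
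$$\mathbb E_D[m^2\mathbf 1\{h\ne h^\star\}]\le4^{-J}(1+4C_1d\Lambda J)\le u.$$
The set $D'$ is a union of at most $1/w$ sets $\{h\neq h_1\}$, and each has $\mathbb E_D[m^2\mathbf 1\{h\neq h_1\}]\le2u$. Cauchy–Schwarz gives $\mathbb E_D[|m|\mathbf 1_B]\le\sqrt{uw}$. So (4) yields
$$Z\le\frac{2Lu}{w}+2\sqrt{uw}=\frac\alpha2+\frac\alpha2 .$$

Suppose now that $w=0$. Then $P_D(B)=0$ and $D'\subseteq\mathrm{DIS}(V')$. By (3) and (5), the right side of (4) has expectation at most $L4^{-J}(1+8sJ)\le\alpha$.

In both cases $\mathbb E\,\mathrm{err}(g)-e_r\le\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$.

**Number of calls.** By Lemma A.2(b), the $t$-th snippet in Step 1 is tested with an outcome other than $\perp$ with probability at most $s/t$. Its outcome is $\perp$ with probability at most $3\nu+2e^{-\Lambda}$. Step 1 therefore makes $\widetilde O(\min\{s,d/\varepsilon\}+d\nu/\varepsilon)$ calls in expectation. The last term is absorbed in the stated bound, because $d\le s$ and $\nu\ge\varepsilon$.

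Step 3 makes at most $9\Lambda J4^J$ calls. By the choice of $J$, this is $\widetilde O(\min\{d/u,\,sL/\alpha\})$. Substituting $\alpha\ge\varepsilon/(6\nu)$ completes the proof. ∎

## C Proof of Theorem 4.3

Delete one row of the array if $b\ge2$, and one column otherwise. This at most halves $b$ or $N$. It leaves a spare embedding on which all the remaining $h_S$ agree with $h_0$. We may also decrease $N$ at will. Changing the signs of $m$ and $g$ at an embedding does not change (1), so assume $h_0=-1$ on all these embeddings.

A *cell* is the set of snippets at one entry of the array. Choose the set $S$ of *special* cells independently across rows. With probability $1/2$ a row has no special cell, and otherwise it has one, chosen uniformly.

Fix a successful learner that makes at most $Q$ expected calls. Let $P^i_0$ be the law of its run given that row $i$ has no special cell. Let $P^i_j$ be the law given that cell $(i,j)$ is special. Write $\tau_{ij}$ for the number of calls in that cell, and set
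$$\bar\delta=\frac1{bN}\sum_{i,j}\mathrm{TV}(P_0^i,P_j^i).$$
Each row has no special cell with probability $1/2$, so
$$\sum_{i,j}\mathbb E_0^i\,\tau_{ij}\le2Q.\tag{6}$$
We drop the index $i$ when the row is fixed.

### C.1 The Noiseless Term

Reduce $N$ to at most $1/(8\varepsilon)$. Use one snippet per cell, the uniform distribution, and the deterministic teacher $m=h_S$. Let $q_j$ be the student's probability of answering $+1$ in cell $j$. The expected error within a row is at least
$$\frac1{2N^2}\sum_j\big(\mathbb E_0q_j+\mathbb E_j(1-q_j)\big).$$
Averaging over rows gives $\varepsilon\ge(1-\bar\delta)/(2N)$, so $\bar\delta\ge1/2$.

The runs under $P_0$ and $P_j$ agree until cell $j$ is called, so $\mathrm{TV}(P_0,P_j)\le\mathbb E_0\tau_j$. By (6), $Q\ge bN/4$. This gives the first term of (a). These teachers are monotone, so it also proves Theorem 4.4(c).

### C.2 The Noise Term

Set $a=20\varepsilon/\nu$. For small $c$ we have $La\le1/16$. Reduce $N$ to at most $(La)^{-1/2}$, and define
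$$\gamma=\frac1{2L},\qquad\rho=\frac a\gamma\le\frac18,\qquad\theta=(2N-1)a\le2\sqrt{a/L}\le\frac12 .$$

Each cell has $n$ snippets, where $n$ is arbitrarily large. The cells share mass $2\nu$ uniformly. The spare embedding has the remaining mass and margin $-1$.

In a special cell, every snippet has margin $\theta$. In an ordinary cell, each snippet is independently *marked* with probability $\rho$. Marked snippets have margin $-\gamma$, and the others have margin 0. Every resulting teacher is majority-realizable by $h_S$ and has $e_1\le\nu$.

**A successful learner must distinguish the cells.** Let $\langle\cdot\rangle$ denote the average over all snippets in cells. The spare embedding contributes a nonnegative amount to (1), so
$$\mathrm{err}(g)-e_r\ge\nu\big(\langle mM_r(m)\rangle-\langle mg\rangle\big).$$
Each cell is ordinary with probability at least $1/2$, and $M_r(\gamma)\ge1/4$ by Lemma A.1. Hence $\mathbb E\langle mM_r(m)\rangle\ge a/8$.

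Next we bound $\mathbb E\langle mg\rangle$. Given $S$ and the run, snippets that were never called are still marked with probability $\rho$. Replacing $m$ by its mean $-a$ in every ordinary cell therefore changes $\mathbb E\langle mg\rangle$ by at most $2Q/n$.

Fix a row. Let $g_j$ be the average of $g$ over cell $j$, and let $\bar g$ be the average of the $g_j$. After the replacement, the expected average of $mg$ over the row is
$$-\frac a2\,\mathbb E_0\bar g+\frac a{2N}\sum_j\mathbb E_j[2g_j-\bar g].$$
This would be zero if each $\mathbb E_j$ were $\mathbb E_0$. Since $|2g_j-\bar g|\le3$, it is at most $\frac{3a}N\sum_j\mathrm{TV}(P_0,P_j)$. Averaging over rows gives
$$\varepsilon\ge\nu\big(a/8-3a\bar\delta-2Q/n\big).$$
Since $\nu a=20\varepsilon$, for large $n$ this forces
$$\bar\delta>1/50.\tag{7}$$

**Distinguishing a cell is expensive.** Fix a cell $j$ in some row. Let $P_*$ be the law of the run when all margins in this cell are zero and everything else is as under $P_0$. Stop each run just before $\tau_j$ would exceed a number $T$, and denote the stopped laws by primes. Then
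$$\mathrm{TV}(P_0,P_j)\le P_0(\tau_j>T)+\mathrm{TV}(P_*',P_0')+\mathrm{TV}(P_*',P_j').\tag{8}$$

The margins outside the cell have the same law in all three cases. By joint convexity, we may condition on them when bounding KL divergences. For $|t|\le1/2$, the divergence of a fair sign from a sign of mean $t$ is $-\frac12\ln(1-t^2)\le t^2$. The chain rule then gives $\mathrm{KL}(P_*'\|P_j')\le\theta^2T$.

The law $P_0'$ is a mixture over the mark indicators $\xi_x$ in the cell. Let $\tau_x$ count the calls on $x$ in the stopped run. Convexity and the chain rule give
$$\mathrm{KL}(P_*'\|P_0')\le\mathbb E_\xi\sum_x\xi_x\,\gamma^2\,\mathbb E_*\tau_x\le\rho\gamma^2T,$$
because $\mathbb E_*\tau_x$ does not depend on $\xi$.

Both divergences are thus at most $\kappa T$, with $\kappa=4a/L$. Choose $T=10^{-4}/(2\kappa)$. Apply Markov's and Pinsker's inequalities in (8), and average using (6):
$$\bar\delta\le\frac{2Q}{bNT}+\frac1{100}.$$
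By (7),
$$Q\ge c\,bN/\kappa.\tag{9}$$
Substituting $\kappa$ and the reduced value of $N$ gives the second term of (a).

### C.3 At Most $r$ Calls per Snippet

Use the same construction with $N=1$, so that $\theta=a$. We show that (9) now holds with $\kappa=16a^2$, which proves (b). Only the bound on $\mathrm{KL}(P_*'\|P_0')$ needs to change.

Let $Y_1,Y_2,\dots$ be the answers on a snippet $x$, and set $R_t=\prod_{k\le t}(1-\gamma Y_k)$. Under $P_0$, the posterior probability that $x$ is marked after $t$ answers is
$$\frac{\rho R_t}{1-\rho+\rho R_t}\le2\rho R_t.$$
The next answer on $x$ therefore adds at most $4\rho^2\gamma^2R_t^2=4a^2R_t^2$ in the chain rule. Hence
$$\mathrm{KL}(P_*'\|P_0')\le4a^2\sum_xW_x,\qquad W_x=\mathbb E_*\sum_{t<\tau_x}R_t^2 .$$

Under $P_*$, condition on all randomness except the answers on $x$. Then $R_t$ is a martingale with squared increments $\gamma^2R_t^2$, and $\tau_x\le r$ is a stopping time. It follows that, for each $t$,
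$$\mathbb E_*(R_{t\wedge\tau_x}-1)^2\le\mathbb E_*(R_{\tau_x}-1)^2=\gamma^2W_x.$$
Using $R_t^2\le2+2(R_t-1)^2$, we obtain
$$W_x\le2\,\mathbb E_*\tau_x+2r\gamma^2W_x=2\,\mathbb E_*\tau_x+W_x/2.$$
So $W_x\le4\,\mathbb E_*\tau_x$, and the divergence is at most $16a^2T$. ∎

## D Proof of Theorem 4.4

Part (c) was proved in Section C.1. For (a) and (b), we obtain tolerance $O(\varepsilon)$, and rescaling $\varepsilon$ gives the statements.

### D.1 Part (a)

For $v\in[-1,1]$ and $y=\pm1$, define
$$G(v)=\tfrac1{20}\sin^2(\pi v),\qquad\phi(v,y)=v^2-2vy-G(v).$$
Let $\|v\|$ denote the distance from $v$ to $\{-1,0,1\}$. Then $\|v\|^2/5\le G(v)\le\|v\|^2$. Write $[2v]$ for $2v$ clipped to $[-1,1]$. We claim that
$$[2v]\,y\ge-\phi(v,y).\tag{10}$$
For $|v|\le1/2$, this says $G(v)\le v^2$. For $v>1/2$, it says $G(v)\le(1-v)^2$ when $y=1$, and $G(v)\le v^2+2v-1$ when $y=-1$. All three hold, and the case $v<-1/2$ is symmetric.

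**A finite class.** Form a grid $-1=v_0<\dots<v_J=1$ from the points $-1,0,1$ and the points with $\|v\|=\frac12(\frac34)^k$. Here $k=0,1,\dots$ runs until this distance is at most $\sqrt\varepsilon$. Then $J=O(\log(1/\varepsilon))$. Rounding to the nearest grid point is a nondecreasing map $\psi$ with
$$(v-\psi(v))^2\le\|\psi(v)\|^2/9+\varepsilon\le G(\psi(v))+\varepsilon.\tag{11}$$

Take an $\varepsilon$-cover of the sets $\{h=1\}$ under $P$, and add the empty set and the whole corpus. Let $\mathcal F$ consist of all functions
$$-1+\sum_{k=1}^J(v_k-v_{k-1})\mathbf 1_{A_k}$$
with each $A_k$ in this cover. These take values in $[-1,1]$, and $\ln|\mathcal F|=O(d\log^2(1/\varepsilon))$.

**The learner.** As a function of $v$, the loss satisfies $\phi''\ge1$ and $|\phi'|\le5$, so $e^{-\phi/25}$ is concave. The exponentially weighted average forecaster over $\mathcal F$ therefore has regret at most $25\ln|\mathcal F|$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

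Run it on $n=\lceil25\ln|\mathcal F|/\varepsilon\rceil$ independent labeled snippets, and let $\hat f$ be the average of its $n$ predictors. By convexity,
$$\mathbb E\,\phi(\hat f,Y)\le\min_{f'\in\mathcal F}\mathbb E\,\phi(f',Y)+\varepsilon.$$
Return $g=[2\hat f]$.

**The comparison.** Fix a monotone $f$. Let $f^\circ$ be the least squares fit of $m$ by a nondecreasing function of $f$. Isotonic regression averages over blocks, so $\mathbb E[m\mid f^\circ]=f^\circ$. Consequently,
$$\mathbb E(f^\circ)^2=\mathbb Em^2-\mathbb E(m-f^\circ)^2\ge\mathbb Em^2-\mathbb E(m-f)^2.$$

Let $\tilde f=\psi(f^\circ)$. Each set $\{\tilde f\ge v_k\}$ is trivial or is a set $\{f>t\}$. So $\tilde f$ is within $2\varepsilon$ of a member of $\mathcal F$ in $L^1(P)$. Using (10), the Lipschitz bound on $\phi$, and (11),
$$\begin{aligned}\mathbb E[gm]&\ge\mathbb E\big[2\tilde fm-\tilde f^2+G(\tilde f)\big]-O(\varepsilon)\\&=\mathbb E\big[(f^\circ)^2-(f^\circ-\tilde f)^2+G(\tilde f)\big]-O(\varepsilon)\\&\ge\mathbb Em^2-\mathbb E(m-f)^2-O(\varepsilon).\end{aligned}$$
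Substituting in (1) proves (a). ∎

### D.2 Part (b)

**Lemma D.1 (Search).** Let the teacher be monotone, let $-1<t_0<t_1<1$, and let $n\ge2$. Suppose a test reports either "$m(x)>t_0$" or "$m(x)\le t_1$", and its report is false with probability at most $n^{-2}$. Then $O(s\log n)$ expected tests produce sets $U,W$ with the following property. On an event $\mathcal E$ of probability at least $1-1/n$, we have $U\subseteq\{m>t_0\}$ and $W\subseteq\{m\le t_1\}$. Moreover, $\mathbb E[\mathbf 1_{\mathcal E}\,P((U\cup W)^c)]\le2s/n$.

*Proof.* Call the two reports *high* and *low*. Let $U$ be the intersection of all sets $\{h=1\}$ that contain the high snippets seen so far. Let $W$ be the intersection of all sets $\{h=-1\}$ that contain the low ones. Stream $n$ snippets from $P$, and test a snippet only if it lies outside $U\cup W$.

To analyze this, divide the stream into blocks and keep $U,W$ fixed within each block. A block ends after $4s$ tests, and we then update the sets. We extend the stream as needed to complete $\lceil\log_2n\rceil$ blocks, stopping early if no mass remains outside $U\cup W$. If $n\le2s$ the claim holds with $U=W=\emptyset$, so assume $n>2s$. Repeat each test a constant number of times and take the majority report, so that the probability of any false report is at most $1/n$. This uses $O(s\log n)$ tests. Let $\mathcal E$ be the event that no majority report is false.

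Consider the ideal run, which replaces each false report by the other report, which is then true. In this run the level sets $h_{t_0}$ and $h_{t_1}$ give the two inclusions.

Within a block, the tested snippets are i.i.d. from $P$ conditioned on the unresolved set $(U\cup W)^c$. Apply Lemma A.2(b) to the block with target $h_{t_0}$, treating low as $\perp$. A fresh snippet from this distribution is high and outside the updated $U$ with probability at most $s/(4s+1)$. The same holds for low snippets and $W$, with target $h_{t_1}$. Earlier blocks only enlarge $U$ and $W$. So each block at least halves the expected unresolved mass, and its final expectation is at most $1/n$. ∎

Set $\ell=1+\ln(1/\varepsilon)$ and $N_0=\lceil(Cs)^d\ell\rceil$. Let $K$ be the least odd integer with $\sqrt K\ge64\ell N_0$, and set $\gamma=1/(2\sqrt K)$.

**Lemma D.2 (Small Margins).** If a monotone teacher has $|m|\le\gamma$ everywhere, then $N_0K$ calls produce a student with $\mathbb E[gm]\ge\mathbb Em^2-2\varepsilon$, where the left side also averages over the calls.

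*Proof.* We first build a list of sets. For each dyadic $\rho\in[\varepsilon/(4\ell),1]$, consider the sets $\{h=1\}$ with mass in $(\rho/2,\rho]$. In a minimal subfamily with the same union, each set has a point that lies in no other. Taking one set as the center, the private points of the others form a star. So the subfamily has at most $s+1$ sets, and the union has mass at most $(s+1)\rho$.

Haussler's bound, applied within this union, gives a $(\rho/128)$-cover of size $(Cs)^d$. Do the same for the sets $\{h=-1\}$. For a suitable $C$ in the definition of $N_0$, the resulting list has at most $N_0$ sets. Every $A=\{h=\pm1\}$ with $P(A)\ge\varepsilon/(4\ell)$ has a listed set $B$ with $P(A\triangle B)\le P(A)/64$.

For each listed $B$, let $Z_B$ be the majority of $K$ calls on independent snippets from $P(\cdot\mid B)$. Return
$$g=N_0^{-1}\sum_BZ_B\mathbf 1_B.$$
Write $m_B=\mathbb E[m\mid B]$. Since $|m_B|\le\gamma$, Lemma A.1 gives
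$$\mathbb E[gm]=\frac1{N_0}\sum_BP(B)\,m_BM_K(m_B)\ge32\,\ell\sum_BP(B)\,m_B^2.\tag{12}$$

Define
$$\sigma^2=\sup_{0<t<1}t^2\max\{P(m>t),\,P(m\le-t)\}.$$
Then $P(|m|>t)\le2\sigma^2/t^2$. Integrating this tail bound gives, for every set $E$,
$$\mathbb Em^2\le\varepsilon+2\ell\sigma^2,\qquad\mathbb E[|m|\mathbf 1_E]\le2\sqrt2\,\sigma\sqrt{P(E)}.$$

If $\sigma^2\le\varepsilon/(2\ell)$, then $\mathbb Em^2\le2\varepsilon$, and the claim follows because (12) is nonnegative.

Otherwise choose $A=\{m>t\}$ or $A=\{m\le-t\}$ with $t^2P(A)\ge\sigma^2/2$. Then $P(A)\ge\varepsilon/(4\ell)$, so $A$ has a listed neighbor $B$. For this set,
$$|\mathbb E[m\mathbf 1_B]|\ge tP(A)-2\sqrt2\,\sigma\sqrt{P(A)/64}\ge\sigma\sqrt{P(A)/8}.$$
Since $P(B)\le2P(A)$, we get $P(B)m_B^2\ge\sigma^2/16$. By (12), $\mathbb E[gm]\ge2\ell\sigma^2\ge\mathbb Em^2-\varepsilon$. ∎

To prove (b), apply Lemma D.1 twice with $n=\lceil s/\varepsilon\rceil$. The levels $(0,\gamma)$ give sets $U_1,W_1$, and the levels $(-\gamma,0)$ give sets $U_2,W_2$. Each test compares the average of $O(K\log n)$ calls with the midpoint of its two levels.

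Set $g=1$ on $U_1$ and $g=-1$ on $W_2$. When both searches succeed, these sets contribute at most 0 to (1). On
$$R=(W_1\cap U_2)\setminus(U_1\cup W_2)$$
we then have $|m|\le\gamma$, so we apply Lemma D.2 to $P(\cdot\mid R)$. Set $g=0$ on the remaining snippets, each of which is unresolved in one of the searches. These snippets and the failure events contribute $O(\varepsilon)$.

The expected number of calls is $O(K(N_0+s\log^2n))$, which is at most $(Cs)^{3d}\log^6(s/\varepsilon)$. ∎

## E Proof of Theorem 4.5

**Part (a).** Since $p\le1/2$,
$$\mathrm{BA}(\eta)-\mathrm{BA}(q)\le\frac1p\,\mathbb E\big[(\eta-q)(\eta-p)\big]_+,$$
where the positive part is taken inside the expectation.

Let $\tau=\sqrt\varepsilon$ and $n=\lceil s/(\varepsilon p_0)\rceil$. The Bernoulli divergence satisfies $\mathrm{kl}(v\|v')\ge(\sqrt v-\sqrt{v'})^2$. By Chernoff's bound, $O(\log n/\varepsilon)$ calls therefore estimate the square root of a Bernoulli mean with error less than $\tau/2$, except with probability $n^{-2}$. Use this on random snippets to obtain $\theta$ with $|\theta-\sqrt p|\le\tau$. Use it on single snippets as the test in Lemma D.1.

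Run the search between the levels $\sqrt\eta=\theta+\tau$ and $\sqrt\eta=\theta+2\tau$, which lie in $(0,1)$. Call the resulting sets $U_1,W_1$. Set $q=1$ on $U_1$. There $\eta>p$, so $(\eta-q)(\eta-p)\le0$.

If $\theta\le2\tau$, set $q=0$ elsewhere. On $W_1$ we have $\eta\le16\varepsilon$, so $(\eta-q)(\eta-p)\le16\varepsilon\eta$. This has expectation at most $16\varepsilon p$.

If $\theta>2\tau$, then $\sqrt p\ge\tau$. Run a second search between the levels $\theta-2\tau$ and $\theta-\tau$, obtaining $U_2,W_2$. Set $q=0$ on $W_2$. There $\eta\le p$, so the product is again nonpositive. Set $q=\theta^2$ on the rest. Any remaining snippet that is resolved in both searches has $|\sqrt\eta-\theta|\le2\tau$. Hence
$$|\eta-q|\le12\tau\sqrt p,\qquad|\eta-p|\le15\tau\sqrt p,$$
and the product is at most $180\varepsilon p$.

Unresolved snippets have expected mass at most $4s/n\le4\varepsilon p$, and the failure events have probability $O(\varepsilon)$. The expected loss in balanced accuracy is therefore $O(\varepsilon)$, using $O(s\log^2n/\varepsilon)$ calls. Rescaling $\varepsilon$ proves (a).

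**Part (b).** Take three equally likely snippets, in increasing order of score, with
$$\eta=\big(0,\ p(1\pm30\varepsilon),\ 2p\big).$$
Both teachers are monotone, with minority rates $p(1\pm10\varepsilon)$. The best threshold accepts the middle snippet in one case and rejects it in the other. A wrong decision there loses at least $20\varepsilon/7$ in balanced accuracy.

A successful learner therefore decides wrongly with probability at most $7/20$ in each case. So the two laws of its run have total variation distance at least $3/10$. Each call contributes $O(p\varepsilon^2)$ to their KL divergence, and Pinsker's inequality gives $\Omega(1/(p\varepsilon^2))$ expected calls. ∎
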